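# Finite Termination of the Inexact Broximal Point Method: The Worst Case Is Triply Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact broximal point method (Inexact BPM) repeatedly minimizes a convex function over a ball of radius $t$, with an arbitrary error of norm at most $qt$ in the returned point. Let $K_t$ be the number of steps it needs to come within distance $t$ of the minimizers. Abdikarimova, Mahran and Richtárik (2026) bounded $K_t$ independently of the regularity of the objective when the initial distance satisfies $D_0/t<(1+q^2)/(2q)$. Beyond this threshold, they left even the finiteness of $K_t$ open for general convex objectives.

We prove that $K_t\le C(d,q)D_0/t$ for every $q<1$ and every proper, closed, convex function on $\mathbb R^d$ that has a minimizer. The constant is triply exponential in $d$, and this cannot be avoided. For any fixed $q\in(0,1)$ and any fixed bound on $D_0/t$ above the threshold, the worst-case hitting time lies between $\exp\exp\exp(d/16)$ and $\exp\exp\exp(3d)$ for all large $d$. If $D_0$ is replaced by the largest distance from the initial sublevel set to the minimizers, the optimal constant is doubly exponential. The lower bounds use adversarial errors and concern this iteration, not all algorithms.

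## 1 Introduction

Our subject is the problem
$$
\min_{x\in\mathbb R^d}\phi(x)
$$
for a proper, closed, convex function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with a nonempty set $\mathcal X_\star$ of minimizers. We write $\phi_\star$ for the optimal value and $D_0$ for the distance from the starting point to $\mathcal X_\star$.

The *Broximal Point Method* (BPM) moves from $x_k$ to a minimizer of $\phi$ over the ball $B_t(x_k)$. The iteration appears in Carmon et al. (2020) and was developed by Gruntkowska et al. (2025), who showed that it finds a minimizer within $\lceil D_0^2/t^2\rceil$ steps. Richtárik and Li (2026) improved this to $O_d(1+D_0/t)$ in fixed dimension. Neither bound involves a Lipschitz constant, a smoothness constant or a condition number.

Ball subproblems can rarely be solved exactly. Abdikarimova, Mahran and Richtárik (2026) therefore introduced Inexact BPM and asked whether finite termination and regularity-independent bounds survive errors. For persistent errors of norm at most $qt$, they gave a positive answer when $qt<D_0-\sqrt{D_0^2-t^2}$, that is, when
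$$
\frac{D_0}{t}<R_q:=\frac{1+q^2}{2q}. \tag{1}
$$
For general $q<1$, they bounded the hitting time $K_t$ only under strong convexity. Under bounded sublevel sets they proved finiteness without a bound. Under convexity alone they obtained a rate in function value, which does not show that $K_t$ is finite.

We answer their question for every $q<1$. The hitting time is always finite, and it is at most linear in $D_0/t$, with a constant that depends only on $d$ and $q$. However, (1) marks a sharp transition. Below the threshold the worst case is bounded independently of the dimension. Anywhere above it, the worst case is $\exp\exp\exp(\Theta(d))$.

For example, let $D_0\le 2t$. The exact method then needs at most four steps in every dimension. With errors of half the radius, it can need more than $\exp\exp\exp(d/16)$ steps when $d$ is large.

The fixed-dimension analysis of the exact method rests on *self-contraction*: the distance to any later iterate decreases along the trajectory. Bounded self-contracted curves have finite length, by a mean-width argument of Manselli and Pucci (1991) and Daniilidis et al. (2015). Errors destroy self-contraction. Daniilidis, Deville and Durand-Cartagena (2019) studied two relaxations of it. They proved finite length for a metric relaxation with tolerance of order $1/d$. For a weaker, conical relaxation, they used helices to construct a bounded curve of infinite length in $\mathbb R^3$.

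We need arbitrary tolerances $q<1$, and we cannot assume that the trajectory is bounded. Our upper bound keeps the idea of integrating support functions, but applies it in subspaces selected by a dyadic stopping rule. Our lower bound uses a helix with many frequencies.

Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 shows that a projection step removes one exponential, and gives a consequence for the proximal point method. The lemmas are proved in Appendix A.

## 2 Preliminaries

Norms are Euclidean and balls are closed. The following assumption is in force throughout.

**Assumption 2.1.** The function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and it attains its minimum.

### 2.1 Inexact broximal point method

> **Algorithm 1 (Inexact BPM).** Given $x_0=y_0\in\operatorname{dom}\phi$, a radius $t>0$ and an error level $q\in[0,1)$, repeat while $\operatorname{dist}(x_k,\mathcal X_\star)>t$:
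>
> 1. Let $y_{k+1}$ minimize $\phi$ over $B_t(x_k)$.
> 2. Let $x_{k+1}$ be any point with $\|x_{k+1}-y_{k+1}\|\le qt$.

Every subproblem has a finite minimum, since $y_k\in B_t(x_k)\cap\operatorname{dom}\phi$. The stopping test serves only to define the quantity we study.

**Definition 2.2 (Hitting time).** The hitting time of a run is
$$
K_t:=\inf\{k\ge0:\operatorname{dist}(x_k,\mathcal X_\star)\le t\}.
$$
We denote by $\mathcal K(d,q,R)$ the supremum of $K_t$ over all objectives on $\mathbb R^d$ and all runs with error level $q$ and $D_0\le Rt$.

We also use the possibly infinite quantity
$$
D_{\max}:=\sup\{\operatorname{dist}(y,\mathcal X_\star):\phi(y)\le\phi(x_0)\}.
$$

### 2.2 Descent paths

Only two geometric properties of the points $y_k$ enter the upper bounds.

**Definition 2.3 (Descent path).** Let $c\in(0,1]$ and let $Z\subset\mathbb R^d$ be finite and nonempty. Points $y_0,\dots,y_N$, with consecutive points distinct, form a *$c$-descent path with target $Z$* if there are unit vectors $g_0,\dots,g_{N-1}$ such that
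$$
\langle g_k,y_k-y_{k+1}\rangle\ge c\|y_k-y_{k+1}\|, \tag{2}
$$
$$
\langle g_k,z-y_{k+1}\rangle\le0\qquad\text{for all }z\in Z\cup\{y_{k+1},\dots,y_N\}. \tag{3}
$$
Its length is $\ell:=\sum_k\|y_k-y_{k+1}\|$.

**Lemma 2.4.** For every finite $N\le K_t$, the points $y_0,\dots,y_N$ of Algorithm 1 form a $\sqrt{1-q^2}$-descent path. The target may be any finite nonempty subset of $\mathcal X_\star$, and $g_k=(x_k-y_{k+1})/t$. Moreover, $\phi(y_{k+1})\le\phi(y_k)$ and $\|y_k-y_{k+1}\|\ge(1-q)t$.

## 3 Finite termination guarantees

Throughout this section,
$$
\Lambda:=(32/c)^{16^d}.
$$

### 3.1 Length of descent paths

Let $\gamma:[0,\ell]\to\mathbb R^d$ be the polygonal curve through $y_0,\dots,y_N$, parametrized by arclength. The convex hull of its future and of the target is
$$
C_s:=\operatorname{conv}\bigl(\gamma([s,\ell])\cup Z\bigr).
$$
The key estimate says that a long piece of the curve cannot stay close to this hull.

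**Lemma 3.1 (Separation from the future).** For every $c$-descent path and all $0\le a<b\le\ell$, there is $s\in[a,b]$ with
$$
\operatorname{dist}(\gamma(s),C_b)\ge(b-a)/\Lambda .
$$

The time $s$ need not equal $a$, because the curve may first move far away from the target. A packing argument limits such excursions.

**Theorem 3.2.** Every $c$-descent path in $\mathbb R^d$ satisfies
$$
\ell\le\Lambda\max_k\operatorname{dist}(y_k,Z)
\qquad\text{and}\qquad
\ell\le\exp(\Lambda^{3d})\operatorname{dist}(y_0,Z).
$$

*Proof.* For the first bound, apply Lemma 3.1 to $[0,\ell]$. The distance to $C_\ell$ is convex, so its maximum along the curve is attained at a vertex, and $Z\subset C_\ell$.

For the second bound, translate so that a point of $Z$ nearest to $y_0$ is the origin. Fix $D>\|y_0\|$, put $s_i=(4\Lambda)^iD$, and suppose that $s_n\le\ell$. For $1\le i\le n$, Lemma 3.1 gives $p_i\in\gamma([s_{i-1},s_i])$ with
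$$
\frac{s_i}{2\Lambda}\le\operatorname{dist}(p_i,C_{s_i})\le\|p_i\|\le D+s_i\le2s_i .
$$
If $j>i$, then $\|p_j\|\ge s_{i+1}/(2\Lambda)=2s_i\ge\|p_i\|$. Hence the point $\|p_i\|\,p_j/\|p_j\|$ lies on the segment $[0,p_j]\subset C_{s_i}$. Therefore
$$
\left\|\frac{p_i}{\|p_i\|}-\frac{p_j}{\|p_j\|}\right\|\ge\frac1{4\Lambda}.
$$
Comparing volumes gives $n\le(1+8\Lambda)^d$. It follows that
$$
\ell\le(4\Lambda)^{(1+8\Lambda)^d+1}D\le\exp(\Lambda^{3d})D,
$$
where we used $\Lambda\ge72$. Let $D$ decrease to $\|y_0\|$. ∎

### 3.2 Hitting time bounds

**Theorem 3.3.** Suppose Assumption 2.1 holds, let $q\in[0,1)$, and put $c=\sqrt{1-q^2}$. Every run of Algorithm 1 satisfies
$$
K_t\le\frac{\min\{\exp(\Lambda^{3d})\,D_0,\ \Lambda D_{\max}\}}{(1-q)t}.
$$
In particular, $K_t$ is finite.

*Proof.* Fix a finite $N\le K_t$ and let $Z$ consist of the projections of $y_0,\dots,y_N$ onto $\mathcal X_\star$. By Lemma 2.4, we have $\ell\ge N(1-q)t$ and $\operatorname{dist}(y_k,Z)\le D_{\max}$ for every $k$. Also $\operatorname{dist}(y_0,Z)=D_0$. Theorem 3.2 now bounds $N$ by the stated quantity. ∎

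The objective may be extended-valued, and its sublevel sets and its set of minimizers may be unbounded.

## 4 Lower bounds

In both bounds of Theorem 3.3, the number of exponentials is correct.

**Theorem 4.1.** Fix $q\in(0,1)$ and $R>R_q$. For all sufficiently large $d$, depending on $q$ and $R$,
$$
\exp\exp\exp(d/16)\le\mathcal K(d,q,R)\le\exp\exp\exp(3d).
$$
The lower bound holds already for real-valued, coercive, polyhedral objectives with a unique minimizer.

**Theorem 4.2.** Fix $q\in(0,1)$. For all sufficiently large $d$, there are a real-valued convex objective on $\mathbb R^d$ with bounded sublevel sets and a run of Algorithm 1 such that
$$
K_t\ge\exp\exp(d/7)\,\frac{D_{\max}}t>0 .
$$

We scale so that $t=1$ for the rest of this section.

### 4.1 From trajectories to objectives

A *$q$-trajectory with target $z$* consists of points $y_0,\dots,y_N$ and unit vectors $g_0,\dots,g_{N-1}$ that satisfy (3) with $Z=\{z\}$ and
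$$
\|y_{k+1}+g_k-y_k\|\le q\qquad(0\le k<N). \tag{4}
$$
After an arbitrarily small perturbation, every such trajectory is a run of the method.

**Lemma 4.3.** Let $q'<q$, and consider a $q'$-trajectory with $N$ steps and target $z$ in $\mathbb R^{d-1}\times\{0\}$. Then there are a real-valued, coercive, polyhedral convex function on $\mathbb R^d$, with unique minimizer $x_\star$ and minimum $0$, and a run with error level $q$ such that $K_t\ge N$.

The point $x_\star$ can be taken arbitrarily close to $z$. For $k<N$, the $k$th iterate and its ball minimizer can be taken arbitrarily close to $y_{k+1}+g_k$ and $y_{k+1}$, respectively.

### 4.2 Bounded sublevel sets

The next lemma gives a very long curve inside a small ball. At every time, its whole future lies in a half-space whose inner normal is close to its velocity.

**Lemma 4.4 (A long helix).** Fix $\delta\in(0,1)$. For all sufficiently large $n$, put
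$$
L_n=\exp(1.4^n),\qquad M_n=\exp(1.6^n).
$$
There are smooth maps $\gamma,w:[0,L_n]\to\mathbb R^{2n+1}$ such that
$$
\gamma(0)=0,\quad\|\gamma\|\le\delta,\quad\|w\|=1,\quad\|\gamma'-w\|\le\delta,\quad\|\gamma''\|\le M_n,
$$
and
$$
\langle w(s),\gamma(s')-\gamma(s)\rangle\ge0\qquad\text{whenever }s\le s'. \tag{5}
$$

The curve is a sum of circular motions in orthogonal planes and a slow drift. Each motion compensates for the backward phases of the faster ones. Tilting $w$ slightly toward the center of a circle makes the required compensation *quadratic* in that circle's forward contribution. This is what produces a doubly exponential length.

*Proof of Theorem 4.2.* Apply Lemma 4.4 with $\delta=q/5$ and $n=\lfloor d/2\rfloor-1$. Put $\rho=M_n/\delta$ and $N=\lfloor\rho L_n\rfloor$, and define
$$
y_k=\rho\,\gamma(k/\rho),\qquad g_k=-w\bigl((k+1)/\rho\bigr).
$$
By (5), condition (3) holds with target $y_N$. The left side of (4) is at most $M_n/\rho+\delta=2\delta<q$. Lemma 4.3 therefore gives an objective $\phi\ge0$ and a run with $K_t\ge N$.

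For large $n$, the minimizer, the first $N$ iterates and their ball minimizers have norm at most $\delta\rho+2<\rho/3$. Replacing $\phi$ by $\max\{\phi,\ A(\|\cdot\|-\rho/3)\}$ does not change these $N$ steps. For large $A$, it confines the initial sublevel set to $B_{\rho/2}(0)$, so that $D_{\max}\le\rho$.

Thus $K_t\ge\frac12L_nD_{\max}$. The claim follows because $\frac12\ln1.4>\frac17$. ∎

### 4.3 General convex objectives

To gain a third exponential, we let the helix describe only the *direction* of the iterate, as seen from the minimizer. The errors then increase the distance at a constant relative rate along the whole helix.

*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.3, since $\ln16<3$.

For the lower bound, choose $0<q'<q$ and $R'<R$ with $R'>R_{q'}$, and put $\delta=q'/5$. Call a $q'$-trajectory with target $0$ *conic* if
$$
\langle g_k,y_{k+1}\rangle=0\quad\text{and}\quad\langle g_k,y_j\rangle\le0\qquad\text{for all }j>k.
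$$
These conditions imply (3). A *stage with $m$ new coordinates* is a conic trajectory in $\mathbb R^{1+m}$ that starts at $(\rho,0)$ for some $\rho>0$ and whose points all have nonnegative first coordinate.

A stage can be appended to any conic trajectory whose last point $p$ has norm $\rho$. To do so, identify its first coordinate vector with $p/\rho$ and use $m$ fresh orthogonal directions for the others. Every old normal has nonpositive inner product with $p$ and is orthogonal to the fresh directions, so the result is again conic. We use two kinds of stage.

**One-step stages.** Suppose $u:=\rho+q'>1$. In $\mathbb R^2$, put
$$
y_0=(\rho,0),\qquad g_0=\bigl(u^{-1},-\sqrt{1-u^{-2}}\bigr),\qquad y_1=(u,0)-g_0 .
$$
This is a stage with one new coordinate, and
$$
\|y_1\|^2-\rho^2=2q'\rho+q'^2-1 .
$$
At $\rho=R'-q'$ the right side is positive, precisely because $R'>R_{q'}$, and it increases with $\rho$. Starting from this value, finitely many one-step stages therefore exceed any prescribed norm. The first of them has $\|y_1+g_0\|=R'$.

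**Helical stages.** Take $\gamma,w$ from Lemma 4.4 and suppose that $\rho\ge M_n/\delta$. Define
$$
s(\tau)=\frac1\delta\ln\Bigl(1+\frac{\delta\tau}\rho\Bigr),\qquad
\Gamma(\tau)=(\rho+\delta\tau)\bigl(1,\gamma(s(\tau))\bigr),
$$
and
$$
G(s)=\frac{\bigl(\langle w(s),\gamma(s)\rangle,\,-w(s)\bigr)}{\sqrt{1+\langle w(s),\gamma(s)\rangle^2}}.
$$
Put $N=\lfloor\rho(e^{\delta L_n}-1)/\delta\rfloor$, so that $s(N)\le L_n$. Let $y_k=\Gamma(k)$ and $g_k=G(s(k+1))$.

The number $\langle g_k,y_j\rangle$ is a positive multiple of
$$
\bigl\langle w(s(k+1)),\ \gamma(s(k+1))-\gamma(s(j))\bigr\rangle .
$$
It vanishes for $j=k+1$, and it is nonpositive for $j>k$ by (5).

To check (4), note that $\Gamma'(\tau)=\delta(1,\gamma)+(0,\gamma')$, evaluated at $s(\tau)$. The first term has norm at most $2\delta$. Since $s'\le1/\rho$, for $\tau\in[k,k+1]$ we have
$$
\|\gamma'(s(\tau))-w(s(k+1))\|\le M_n/\rho+\delta\le2\delta .
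$$
Also $\|G(s)+(0,w(s))\|\le\delta$. Integration gives $\|y_{k+1}-y_k+g_k\|\le5\delta=q'$.

We have obtained a stage with $2n+1$ new coordinates, and we call $n$ its depth. For large $n$, both $N$ and $\|y_N\|$ are at least $e^{\delta L_n}$.

**Concatenation.** Choose $n_*$ so that, for all $n\ge n_*$, the preceding statements hold and $e^{\delta L_n}\ge M_{2n}/\delta$. A stage of depth $n\ge n_*$ can then be followed by one of any depth between $n$ and $2n$.

Let $n=\lfloor d/5\rfloor$. Halve $n$ repeatedly, rounding up, until it is smaller than $2n_*$. In increasing order, this gives depths
$$
n_*\le n_1<\dots<n_m=n,\qquad n_1<2n_*,\qquad n_{i+1}\le2n_i .
$$
Use one-step stages to go from norm $R'-q'$ to norm at least $M_{2n_*}/\delta$. Their number does not depend on $d$. Then append helical stages of depths $n_1,\dots,n_m$.

The total dimension is $4n+O(\log n)+O_{q,R}(1)$, which is at most $d-1$ for large $d$. Lemma 4.3 gives a run with $D_0\le R$ and
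$$
K_t\ge\exp\bigl(\delta\exp(1.4^n)\bigr).
$$
Since $\frac15\ln1.4>\frac1{16}$, this exceeds $\exp\exp\exp(d/16)$ for large $d$. ∎

## 5 Discussion

**Table 1: Hitting time bounds.** The parameters $q$ and $R$ are fixed and $d$ is large. In the last three rows, $0<q<1$.

| Result | Regime | Worst-case behavior |
|---|---|---|
| Gruntkowska et al. (2025) | $q=0$, $D_0\le Rt$ | $K_t\le\lceil R^2\rceil$ |
| Abdikarimova et al. (2026) | $D_0\le Rt$, $R<R_q$ | $K_t$ is bounded independently of $d$ |
| Theorem 4.1 | $D_0\le Rt$, $R>R_q$ | $\sup K_t=\exp\exp\exp(\Theta(d))$ |
| Theorems 3.3 and 4.2 | $0<D_{\max}<\infty$ | $\sup tK_t/D_{\max}=\exp\exp(\Theta(d))$ |

### 5.1 A safeguard

The third exponential comes from long excursions. If a bound on $D_0$ is known, a projection prevents them. It also gives a dimension-free linear rate for the values $\phi(y_k)$ under convexity alone.

**Proposition 5.1.** Let $D\ge D_0>t$ and $\varrho=2D/(1-q)$. Modify Algorithm 1 by projecting each approximate minimizer onto $B_\varrho(x_0)$. Put $\bar q=(1+q)/2$, and let $\Lambda$ correspond to $c=\sqrt{1-\bar q^2}$. Then
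$$
K_t\le\frac{6\Lambda D}{(1-q)^2t},
$$
and for all $N\le K_t$,
$$
\phi(y_N)-\phi_\star\le\Bigl(1-\frac{(1-q)^2t}{6D}\Bigr)^N\bigl(\phi(x_0)-\phi_\star\bigr).
$$

*Proof.* We show by induction that the modified method is a run of Algorithm 1 with error level $\bar q$. Let $x_\star$ be the minimizer nearest to $x_0$. Condition (3) gives $\langle g_k,x_k-x_\star\rangle\ge t$, and therefore
$$
\|y_{k+1}-x_0\|^2\le\varrho^2+2tD,\qquad
\|y_{k+1}-x_\star\|\le\|x_k-x_\star\|\le\frac{3D}{1-q}.
$$
By the first inequality, $y_{k+1}$ is within $tD/\varrho=(1-q)t/2$ of $B_\varrho(x_0)$. Projection is nonexpansive, so $\|x_{k+1}-y_{k+1}\|\le\bar qt$, which completes the induction.

The second inequality, Lemma 2.4 and the first bound of Theorem 3.2 now bound $K_t$. For the rate, use the one-step estimate of Abdikarimova et al. (2026, Section 4.1), valid for $k<K_t$:
$$
\phi(y_{k+1})-\phi_\star\le\Bigl(1-\frac{(1-\bar q)t}{\operatorname{dist}(y_k,\mathcal X_\star)}\Bigr)\bigl(\phi(y_k)-\phi_\star\bigr).\qquad∎
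$$

### 5.2 The proximal point method

Theorem 3.2 allows steps of any length, so it also covers proximal steps with a constant relative tolerance. For general monotone operators, Rockafellar (1976) assumes summable tolerances, and Solodov and Svaiter (1999) handle constant ones by adding a projection. Convex minimization in finite dimension needs neither.

**Corollary 5.2.** Suppose Assumption 2.1 holds, and let $q\in[0,1)$ and $c=\sqrt{1-q^2}$. Let $\lambda_k>0$ and $v_k\in\partial\phi(y_{k+1})$ satisfy
$$
\|y_{k+1}+\lambda_kv_k-y_k\|\le q\|y_{k+1}-y_k\|.
$$
Then $\sum_k\|y_{k+1}-y_k\|\le\exp(\Lambda^{3d})\operatorname{dist}(y_0,\mathcal X_\star)$. If $\sum_k\lambda_k=\infty$, the sequence converges to a minimizer.

*Proof.* At a nonzero step we have $v_k\ne0$, and $g_k=v_k/\|v_k\|$ satisfies (2) by (6) in the appendix. The subgradient inequality then shows that the values are nonincreasing and that (3) holds for any finite set of minimizers. Apply Theorem 3.2 to every initial segment, omitting zero steps.

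It follows that $y_k$ converges and that $\sum_k\lambda_k\|v_k\|<\infty$. If $\sum_k\lambda_k=\infty$, a subsequence of $v_k$ tends to zero. The graph of $\partial\phi$ is closed, so the limit is a minimizer. ∎

## 6 Conclusion

For every error level $q<1$, Inexact BPM comes within distance $t$ of the minimizers after a number of steps that is at most linear in $D_0/t$ and independent of the regularity of the objective. What is lost is independence of the dimension. Above the threshold $R_q$, the worst case is triply exponential in $d$, and the constant relative to $D_{\max}/t$ is doubly exponential.

The lower bounds rely on adversarial errors and badly conditioned objectives, and they do not constrain other algorithms that use the same oracle. We have not determined the best constants in the innermost exponents, nor the growth of $\mathcal K(d,q,R)$ at exactly $R=R_q$.

## Appendix A. Proofs

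### A.1 Proof of Lemma 2.4

Let $k<K_t$. No interior point of $B_t(x_k)$ minimizes $\phi$ over the ball, since such a point would be a global minimizer. Hence $g_k=(x_k-y_{k+1})/t$ is a unit vector.

Suppose that $\phi(z)\le\phi(y_{k+1})$ and $\langle g_k,z-y_{k+1}\rangle>0$. Then the points of the segment $(y_{k+1},z]$ near $y_{k+1}$ are interior minimizers, which is impossible. Since $y_k\in B_t(x_k)$, the values $\phi(y_k)$ are nonincreasing, and (3) follows.

For any vectors $a,b$ with $\|a-b\|\le q\|b\|$,
$$
2\langle a,b\rangle\ge\|a\|^2+(1-q^2)\|b\|^2\ge2\sqrt{1-q^2}\,\|a\|\|b\|. \tag{6}
$$
Take $a=y_k-y_{k+1}$ and $b=tg_k$, so that $a-b=y_k-x_k$. This gives (2), and the triangle inequality gives $\|a\|\ge(1-q)t$. ∎

### A.2 Proof of Lemma 3.1

Let $B$ be the unit ball and let $h_s(g)=\max_{z\in C_s}\langle g,z\rangle$. For an interval $I=[a,b]$ and a time $s\in I$, define
$$
\mathcal N(I)=\{g\in B:h_b(g)\le\langle g,\gamma(b)\rangle+|I|\},\qquad
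G_{I,s}(g)=\langle g,\gamma(s)\rangle-h_b(g).
$$
The compact convex set $\mathcal N(I)$ consists of approximate normals to $C_b$ at the scale of $I$. The *gain* $G_{I,s}$ is concave and positively homogeneous in $g$. For $g\in B$, it is $1$-Lipschitz in $s$ and satisfies
$$
G_{I,s}(g)\le\operatorname{dist}(\gamma(s),C_b)\le|I|. \tag{7}
$$

For $g\in B$, the function $s\mapsto h_s(g)-\langle g,\gamma(s)\rangle$ is also $1$-Lipschitz. This follows from the identity $h_s(g)=\max\{h_{s'}(g),\max_{[s,s']}\langle g,\gamma\rangle\}$ for $s\le s'$. Together with the definitions, it gives three properties.

- **(N1)** If $J\subset I$, then $\mathcal N(J)\subset\mathcal N(I)$.
- **(N2)** If $J$ is a half of $I$, then $\frac13\mathcal N(I)\subset\mathcal N(J)$.
- **(N3)** If $g\in B$ and $G_{I,s}(g)\ge0$, then $g\in\mathcal N(I)$. If $g\in\mathcal N(I)$, then $G_{I,s}(g)\ge-2|I|$.

Put $\eta_k=(c/32)^{16^k}$ for $k\ge0$. The *rank* of $I$ is the least $k\ge1$ such that $\mathcal N(I)$ lies within distance $\eta_k$ of some $k$-dimensional linear subspace. The rank is at most $d$, and by (N1) it does not increase on subintervals.

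Write $|u_1\wedge\dots\wedge u_k|$ for the $k$-dimensional volume of the parallelepiped spanned by $u_1,\dots,u_k$.

**Claim.** If $I$ has rank $k$, there are $s\in I$ and $u_1,\dots,u_k\in B$ with
$$
G_{I,s}(u_i)\ge\eta_k|I|\quad(1\le i\le k),\qquad|u_1\wedge\dots\wedge u_k|\ge\eta_k .
$$

The lemma follows from the claim and (7), because $\eta_k\ge\eta_d=1/\Lambda$.

We prove the claim by induction on $k$. The argument includes $k=1$, where the induction hypothesis is never used. Put $\beta=\eta_{k-1}$, so that
$$
\eta_k=\beta^{16},\qquad\beta\le\frac1{16(2k)^k}. \tag{8}
$$
Let $E$ be a $k$-dimensional subspace such that $\mathcal N(I)$ lies within distance $\eta_k$ of $E$. Let $P$ be the orthogonal projection onto $E$.

**Step 1: a partition.** Bisect $I$ recursively. Stop at an interval $J$ as soon as its rank is less than $k$ or its interior contains at most one vertex time of $\gamma$. This gives a finite partition of $I$.

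Each part $J$ is either $I$ itself or a half of an interval of rank $k$. By (N2) and the definition of rank, it has the following property:

$(*)$ For $1\le i<k$ and every $i$-dimensional subspace, some point of $\mathcal N(J)$ is at distance more than $\eta_i/3$ from that subspace.

**Step 2: many directions have a gain on each part.** Fix a part $J$. If it has rank $j<k$, take $s\in J$ and $u_1,\dots,u_j$ from the induction hypothesis.

Otherwise, put $j=0$. In this case a subinterval of $J$ of length at least $|J|/2$ lies in a single edge of the path. Let $s$ be its left endpoint, and let $u_1$ be the unit vector assigned to that edge. By (2) and (3),
$$
G_{J,s}(u_1)\ge c|J|/2\ge\eta_0|J|.
$$

In both cases we extend the list to $k$ vectors. For $i=\max\{j,1\},\dots,k-1$, use $(*)$ to choose $\nu\in\mathcal N(J)$ at distance more than $\eta_i/3$ from $\operatorname{span}(u_1,\dots,u_i)$. Set
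$$
u_{i+1}=\tfrac12u_1+\tfrac18\eta_j\nu\in B .
$$
By (N3) and superadditivity, $G_{J,s}(u_{i+1})\ge\eta_j|J|/4$. The distance from $u_{i+1}$ to the span is at least $\eta_j\eta_i/24\ge\eta_i^3$. Thus all $k$ vectors have gain at least $\beta|J|/4$, and
$$
|u_1\wedge\dots\wedge u_k|\ge\beta\prod_{i=1}^{k-1}\eta_i^3\ge\beta^5 .
$$

By (N3) and (N1), each $u_i$ lies in $\mathcal N(I)$, so $\|u_i-Pu_i\|\le\eta_k$. Multilinearity gives
$$
|Pu_1\wedge\dots\wedge Pu_k|\ge\beta^5-k\eta_k\ge\beta^5/2 .
$$
Let $S_J=\{\sum_i\lambda_iu_i:\frac1{2k}\le\lambda_i\le\frac1k\}\subset B$. Then
$$
G_{J,s}\ge\frac{\beta|J|}8\ \text{ on }S_J,\qquad S_J\subset\mathcal N(I),\qquad\operatorname{vol}_k(PS_J)\ge\frac{\beta^5}{2(2k)^k}. \tag{9}
$$

**Step 3: summing the gains.** Translate so that $\gamma(b)=0$, which implies $h_b\ge0$. Let $Q=P\mathcal N(I)$. For $e\in Q$ and $s\in I$, define
$$
m(e)=\min\{h_b(g):g\in\mathcal N(I),\ Pg=e\},\qquad
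\psi_s(e)=\langle e,\gamma(s)\rangle+\eta_k(b-s),
$$
$$
H_s(e)=\max\Bigl\{m(e),\ \max_{s\le s'\le b}\psi_{s'}(e)\Bigr\}.
$$
The functions $H_s$ are bounded and convex on $Q$. They are nonincreasing in $s$, and $H_b=m$.

The term $\eta_k(b-s)$ absorbs the projection error at all scales at once. Indeed, let $g\in\mathcal N(I)$ and $e=Pg$. Since $\|e-g\|\le\eta_k$, the function
$$
r(s):=\psi_s(e)-\langle g,\gamma(s)\rangle
$$
is nonincreasing on $I$ and takes values in $[0,2\eta_k|I|]$.

Now let $J=[a',b']$ be a part, let $s$ be its time from Step 2, and let $g\in S_J$ and $e=Pg$. Then
$$
H_{b'}(e)\le h_{b'}(g)+r(b'),\qquad
H_{a'}(e)\ge\psi_s(e)\ge\langle g,\gamma(s)\rangle+r(b').
$$
Hence $H_{a'}-H_{b'}$ is at least $\beta|J|/8$ on $PS_J$, and it is nonnegative on all of $Q$. Integrate and sum over the partition. By (8) and (9),
$$
\int_Q(H_a-H_b)\ge\frac{\beta^6}{16(2k)^k}|I|\ge\beta^7|I| . \tag{10}
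$$

**Step 4: choosing a single time.** For $e\in Q$, let $g$ attain the minimum $m(e)$. The bound on $r$ and (7) give
$$
H_a(e)-H_b(e)\le\max\Bigl\{0,\ \max_{s\in I}G_{I,s}(g)+2\eta_k|I|\Bigr\}\le2|I| . \tag{11}
$$
Choose a $\beta^8|I|$-net $\Sigma$ of $I$ with at most $2\beta^{-8}$ points. For $s\in\Sigma$, consider the compact set
$$
A_s=\{g\in\mathcal N(I):G_{I,s}(g)\ge\beta^8|I|\}.
$$
If $e$ lies in none of the sets $PA_s$, then the first inequality in (11) gives $H_a(e)-H_b(e)\le4\beta^8|I|$. Since $\operatorname{vol}_k(Q)\le2^k$, inequality (10) implies
$$
\beta^7\le2^{k+2}\beta^8+2\sum_{s\in\Sigma}\operatorname{vol}_k(PA_s).
$$
By (8), the sum is at least $\beta^7/4$. Hence $\operatorname{vol}_k(PA_s)\ge\beta^{15}/8$ for some $s\in\Sigma$.

Choose $u_1,\dots,u_k\in A_s$ to maximize $|Pu_1\wedge\dots\wedge Pu_k|$. By Cramer's rule, $PA_s\subset\sum_i[-1,1]Pu_i$. Therefore
$$
|u_1\wedge\dots\wedge u_k|\ge|Pu_1\wedge\dots\wedge Pu_k|\ge2^{-k-3}\beta^{15}\ge\eta_k .
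$$
Each $u_i$ has gain at least $\beta^8|I|\ge\eta_k|I|$. This proves the claim. ∎

### A.3 Proof of Lemma 4.3

Regard the trajectory as lying in $\mathbb R^{d-1}$. For small $\sigma>0$, put
$$
\tilde y_k=(y_k,-\sigma k),\qquad x_\star=(z,-\sigma(N+1)),\qquad
\tilde g_k=\frac{(g_k,\sigma)}{\sqrt{1+\sigma^2}},\qquad x_k=\tilde y_{k+1}+\tilde g_k .
$$
Since $q'<q$, we have $\|x_k-\tilde y_k\|\le q$ for all $k<N$ when $\sigma$ is small enough. By (3) and the choice of the last coordinate,
$$
\langle\tilde g_k,p-\tilde y_{k+1}\rangle<0\qquad\text{for }p\in\{x_\star,\tilde y_{k+2},\dots,\tilde y_N\}. \tag{12}
$$

Start with $\phi_N(x)=\|x-x_\star\|_1$. For $k=N-1,\dots,0$, define
$$
\phi_k(x)=\max\bigl\{\phi_{k+1}(x),\ \phi_{k+1}(\tilde y_{k+1})+1+A_k\langle\tilde g_k,x-\tilde y_{k+1}\rangle\bigr\}.
$$
Here $A_k>0$ is so large that the new affine piece is negative at all the points in (12). The function $\phi=\phi_0$ is convex, polyhedral and coercive. Its unique minimizer is $x_\star$, with value $0$.

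At $\tilde y_{k+1}$, the piece with index $k$ exceeds $\phi_{k+1}\ge0$, and the pieces with smaller index are negative. Thus $A_k\tilde g_k\in\partial\phi(\tilde y_{k+1})$ and $\phi(\tilde y_{k+1})\ge1$. It follows that $\tilde y_{k+1}=x_k-\tilde g_k$ is the unique minimizer of $\phi$ over $B_1(x_k)$, and that this ball does not contain $x_\star$.

So $x_0,\dots,x_{N-1}$ are the first iterates of a run with $K_t\ge N$. The approximation statements follow by taking $\sigma$ small. ∎

### A.4 Proof of Lemma 4.4

**Parameters.** Put $\sigma_j=\delta/(8j)$. Choose $j_0$ such that $(2/3)^{(j-1)/2}\le\sigma_j^2$ for all $j\ge j_0$. Define
$$
b_1=1,\qquad
b_{j+1}=\begin{cases}\frac23b_j,&j<j_0,\\[2pt]\frac23b_j^{3/2},&j\ge j_0.\end{cases}
$$
Then $\sqrt{b_j}\le\sigma_j^2$ for $j\ge j_0$, and
$$
\ln(1/b_{n+1})=\Theta_\delta(1.5^n). \tag{13}
$$
Fix $n\ge j_0$ and put $\Omega=4/b_{n+1}$. For $1\le j\le n$, set
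$$
\omega_j=\Omega^{n-j},\qquad v_j=\sqrt{b_j}+\sigma_j,\qquad a_j=v_j\sigma_j\ge\sigma_j^2 .
$$

In $\mathbb C^n\times\mathbb R=\mathbb R^{2n+1}$, consider
$$
\xi(s)=\Bigl(\bigl(\tfrac{v_j}{\omega_j}e^{\mathrm i\omega_js}\bigr)_{j\le n},\ \sqrt{b_{n+1}}\,s\Bigr),\qquad
\zeta(s)=\Bigl(\bigl((\mathrm i\tfrac{b_j}{v_j}-\sigma_j)e^{\mathrm i\omega_js}\bigr)_{j\le n},\ \sqrt{b_{n+1}}\Bigr).
$$
Since $0\le v_j-b_j/v_j\le2\sigma_j$, we have
$$
\|\xi'-\zeta\|^2\le5\sum_j\sigma_j^2\le\delta^2/4 .
$$
The norm $W=\|\zeta(s)\|$ is constant, and $W\ge b_1/v_1\ge1/2$. From $v_j\le2$ and $\Omega\ge4$ we also obtain $\|\xi''\|\le\Omega^n$, and $\|\xi(s)-\xi(0)\|\le7$ for $0\le s\le b_{n+1}^{-1/2}$.

**The half-space property.** For $u\ge0$, direct computation gives
$$
\langle\zeta(s),\xi(s+u)-\xi(s)\rangle=\sum_{j=1}^{n+1}T_j,
$$
where
$$
T_j=\frac{b_j\sin(\omega_ju)+a_j(1-\cos(\omega_ju))}{\omega_j}\quad(j\le n),\qquad T_{n+1}=b_{n+1}u .
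$$
We show that this sum is nonnegative. For $j\le n$, we have $T_j\ge0$ whenever $\omega_ju\le\pi$. For every $u$,
$$
\omega_jT_j\ge a_j-\sqrt{a_j^2+b_j^2}\ge-\min\Bigl\{b_j,\frac{b_j^2}{2\sigma_j^2}\Bigr\}\ge-\frac32b_{j+1}.
$$

If $\omega_ju\le\pi$ for all $j$, we are done. Otherwise, let $j$ be the largest index with $\omega_ju>\pi$. The terms with index greater than $j$ are nonnegative. By the choice of $\Omega$, the numbers $b_{i+1}/\omega_i$ grow by a factor of at least $4$ with each increase of $i$. Therefore
$$
\sum_{i\le j}T_i\ge-\frac32\cdot\frac43\cdot\frac{b_{j+1}}{\omega_j}=-\frac{2b_{j+1}}{\omega_j}.
$$
It remains to check that $T_{j+1}\ge2b_{j+1}/\omega_j$. There are three cases.

- If $j=n$, then $T_{n+1}=b_{n+1}u\ge\pi b_{n+1}/\omega_n$.
- If $j<n$ and $\omega_{j+1}u\le\pi/2$, then $T_{j+1}\ge\frac2\pi b_{j+1}u\ge2b_{j+1}/\omega_j$.
- If $j<n$ and $\pi/2<\omega_{j+1}u\le\pi$, then $T_{j+1}\ge a_{j+1}/\omega_{j+1}\ge\sigma_n^2\Omega/\omega_j\ge4/\omega_j$, because $b_{n+1}\le\sigma_n^2$.

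**Rescaling.** For $0\le s\le\frac\delta{14}b_{n+1}^{-1/2}$, set
$$
\gamma(s)=\frac{\delta}{14W}\bigl(\xi(14s/\delta)-\xi(0)\bigr),\qquad w(s)=\frac{\zeta(14s/\delta)}W .
$$
Then (5) holds, and
$$
\gamma(0)=0,\quad\|\gamma\|\le\delta,\quad\|w\|=1,\quad\|\gamma'-w\|\le\delta,\quad\|\gamma''\|\le28\Omega^n/\delta .
$$
By (13), for large $n$ the parameter interval contains $[0,L_n]$, and $28\Omega^n/\delta\le M_n$. ∎
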